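# On the Number of Pieces in Control-Lyapunov Functions for Continuous-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse theorem of Lu and Zhang equips a stabilizable switched linear system with a control-Lyapunov function that is a minimum of finitely many quadratic forms. We determine how many forms are needed in the worst case. Suppose that the subsystem matrices have norm at most one, and that every state can be stabilized with overshoot $C\ge2$ and rate $\gamma\le1/6$. Put $\tau=\gamma^{-1}\log C$. In dimension $n\ge7$, the worst-case number is $\exp(\Theta(n\tau))$ once $\tau$ exceeds a constant multiple of $\log n$. For $M$ subsystems in unrestricted dimension, it is $\exp\exp(\Theta(\sqrt{\tau\log M}))$ when $\tau$ is large and $13\le M\le e^\tau$. The lower bounds come from explicit systems. They remain valid when the quadratic forms are replaced by squares of arbitrary norms, however ill-conditioned.

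## I. Introduction

This paper asks how large a control-Lyapunov function (CLF) for a continuous-time switched linear system has to be. Building on the discrete-time result in [2], Lu and Zhang [1] gave a converse theorem in which the CLF is a pointwise minimum of quadratic forms. Their construction uses one form for each switching word of a finely sampled system. They do not bound the number of forms, and they leave the efficient construction of such CLFs to future work.

Several limitations of related certificates are known. Blanchini and Savorgnan [3] showed that a stabilizable system may have no convex CLF, so one piece does not always suffice. For stability under arbitrary switching, the dimension and the number of subsystems bound neither the number of quadratic pieces in discrete time [4] nor the degree of a polynomial Lyapunov function in continuous time [5]. Stabilizability in discrete time is undecidable [6]. Value functions can be expensive to approximate by quadratics [7] and can be nondifferentiable on dense sets [8], but a CLF need not be close to a prescribed value function. To our knowledge, no growth rate has been published for the least number of pieces of a CLF in the setting of [1].

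We normalize the subsystem matrices to have norm at most one. We measure stabilizability by an overshoot $C\ge2$, a decay rate $\gamma\le1/6$, and the transient time $\tau=\gamma^{-1}\log C$. The main result consists of two pairs of matching bounds.

1. In dimension $n\ge7$, with $\tau$ at least a constant multiple of $\log n$, the worst-case number of pieces is $\exp(\Theta(n\tau))=C^{\Theta(n/\gamma)}$.
2. With $M$ subsystems and no restriction on the dimension, it is $\exp\exp(\Theta(\sqrt{\tau\log M}))$, provided that $\tau$ is large and $13\le M\le e^\tau$.

The upper bounds use quadratic pieces. The lower bounds allow each piece to be the square of any norm, and require only strict decrease. Replacing ellipsoids by polytopes or other symmetric convex bodies therefore does not improve the converse theorem.

The result also limits an analogy drawn in [1], between minima of quadratics for stabilization and maxima of quadratics for arbitrary switching [9]. For fixed dimension and overshoot, the maximum needs only polynomially many pieces in $1/\gamma$ (Remark 1). The minimum can need exponentially many, already in dimension seven with overshoot two.

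In our examples, some trajectories can be stabilized only by passing through a narrow gate, whose position is a nonlinear function of a conserved direction. We show that a single convex piece can serve only gates that lie near the graph of one linear map. The examples use the commutator motion of Brockett's nonholonomic integrator [10]. The square root in the second upper bound comes from balancing step size against expansion order, a device familiar from Hamiltonian simulation [11]. No result of [1] is used in the proofs.

Section II gives the definitions. Section III proves the upper bounds, and Section IV constructs the examples. Section V combines them into the main theorem.

**Notations:** We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, $e_i$ for coordinate vectors, and $E_{ij}=e_ie_j^T$. For $\xi\in\mathbb R^q$, put $\xi^{\circ2}=(\xi_1^2,\dots,\xi_q^2)$. The one-sided derivative of $V$ at $x$ in direction $v$ is $DV(x;v)$. Logarithms are natural. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

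## II. Stabilizability and Control-Lyapunov Function Definitions

Consider the system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in\{1,\dots,M\}.\tag{1}$$
Let $\Phi_\sigma(t)$ be its transition matrix under a measurable signal $\sigma$. Throughout the paper,
$$C\ge2,\qquad 0<\gamma\le1/6,\qquad \tau=\gamma^{-1}\log C>4.$$

**Definition 1 ($(C,\gamma)$-Stabilizability).** System (1) is *$(C,\gamma)$-stabilizable* if $\|A_i\|\le1$ for all $i$ and, for every $z$, some measurable signal $\sigma$ satisfies
$$\|\Phi_\sigma(t)z\|\le Ce^{-\gamma t}\|z\|,\qquad t\ge0.\tag{2}$$

The signal may depend on $z$. After a rescaling of time, every switching stabilizable system satisfies Definition 1 for some $C$ and $\gamma$; see [1], [6].

**Definition 2 (CLF with $m$ Pieces).** A *CLF with $m$ pieces* is a function $V=\min_{1\le j\le m}\nu_j^2$, where the $\nu_j$ are norms on $\mathbb R^n$, such that
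$$\min_i DV(x;A_ix)<0\qquad\text{for all }x\ne0.\tag{3}$$
Following [1], we call $V$ a *pm-PQCLF* if each $\nu_j^2$ is a quadratic form and the left side of (3) is at most $-W(x)$ for a continuous positive definite $W$.

The definition in [1] also asks that each form be the unique minimizer somewhere. Distinct quadratic forms agree only on a nowhere dense set, so this can be arranged by deleting redundant forms without changing $V$.

## III. Quantitative Converse Theorem

We first describe an infinite family of quadratic forms whose sufficiently accurate finite subfamilies give CLFs. We then choose the subfamily in two ways.

### A. Nearly Optimal Quadratic Forms

Let $T=4\tau$, $R=e^{3T}$ and $\eta=R^{-5}/64$. Define
$$\mathcal P=\{e^{\gamma s}\Phi_\sigma(s)^T\Phi_\sigma(s):\ \sigma\text{ measurable},\ 0\le s\le T\},\qquad V_*(x)=\inf_{P\in\mathcal P}x^TPx.$$
If $\|A_i\|\le1$ for all $i$, then $R^{-1}I\preceq P\preceq RI$ on $\mathcal P$. Note also that $\gamma\ge1/R$.

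**Lemma 1.** *Let (1) be $(C,\gamma)$-stabilizable, and let $\mathcal P_0\subset\mathcal P$ be finite. If $V(x)=\min_{P\in\mathcal P_0}x^TPx$ satisfies $V\le V_*+\eta$ on the unit sphere, then $V$ is a pm-PQCLF.*

*Proof.* Fix a unit vector $x$ and a minimizing $P\in\mathcal P_0$, generated by $(\sigma,s)$. By (2), $V_*(x)\le C^2e^{-\gamma T}\le1/4$. Hence $e^{-2s}\le x^TPx\le1/2$, and $s>1/3$.

Put $h=R^{-3}/16$ and $x'=\Phi_\sigma(h)^{-1}x$. Deleting the first $h$ time units of $\sigma$ gives $P'\in\mathcal P$ with
$$x'^TPx'=e^{\gamma h}x^TP'x\ge(1+\gamma h)V_*(x)\ge x^TPx-\eta+hR^{-2}.$$
Let $\bar A=h^{-1}\int_0^hA_{\sigma(t)}dt$. Then $\|x'-x+h\bar Ax\|\le e^h-1-h\le h^2$, so
$$x'^TPx'\le x^TPx-2h\,x^TP\bar Ax+4Rh^2.$$
Comparing the two inequalities gives
$$2x^TP\bar Ax\le-R^{-2}+\eta/h+4Rh=-R^{-2}/2.$$
The matrix $\bar A$ is a convex combination of the $A_i$, and $DV(x;A_ix)\le2x^TPA_ix$. The claim follows with $W(x)=\|x\|^2/(2R^2)$. ∎

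### B. Counting the Forms

**Theorem 1.** *Every $(C,\gamma)$-stabilizable system has a pm-PQCLF with at most $\exp(O(n\tau))$ pieces. If $2\le M\le e^\tau$, it also has one with at most $\exp\exp(O(\sqrt{\tau\log M}))$ pieces.*

*Proof.* Take an $\eta/(8R)$-net of the unit sphere with at most $(24R/\eta)^n$ points. At each point, select a form within $\eta/2$ of the infimum. All the forms, and $V_*$, are $2R$-Lipschitz on the unit ball. Lemma 1 therefore applies and gives the first bound.

For the second bound, we construct an $\eta$-net of $\mathcal P$ in operator norm. Let
$$r=\Big\lceil10\sqrt{\tau/\log M}\Big\rceil,\qquad \beta=M^{-r^2},\qquad N=\lceil TM^r\rceil.$$
Since $\log M\le\tau$, we have
$$e^{-121\tau}\le\beta\le e^{-100\tau},\qquad M^r\le e^{11\sqrt{\tau\log M}}\le e^{11\tau}.$$

Given $(\sigma,s)$, extend the dynamics by $\dot x=0$ after time $s$, and divide $[0,T]$ into $N$ equal intervals. On each interval, the transition matrix has the Peano–Baker expansion
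$$I+\sum_{k\ge1}\ \sum_{i_1,\dots,i_k}c_{i_1\cdots i_k}A_{i_1}\cdots A_{i_k}.$$
The coefficients are iterated integrals of indicator functions. They are nonnegative, and those of order $k$ sum to at most $M^{-rk}/k!$. The terms of order greater than $r$ thus have total norm at most $\beta$. There are at most $2M^r$ remaining coefficients.

Record $s$ rounded down to a multiple of $\beta$. On every interval, also record the remaining coefficients rounded down to multiples of $\beta M^{-r}$. If two pairs $(\sigma,s)$ have the same record, their transition matrices differ by at most $4\beta$ on each interval, and by at most $4N\beta e^T$ over $[0,T]$. Their matrices $P$ then differ by at most $9N\beta R\le\eta$.

Keep one $P$ for each record that occurs. The number of records is at most
$$(1+T/\beta)(1+M^r/\beta)^{2NM^r}.$$
Its logarithm is $O(\tau^2M^{2r})=\exp(O(\sqrt{\tau\log M}))$. Lemma 1 completes the proof. ∎

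**Remark 1.** Suppose that (2) holds for *every* signal. Allow all $s\ge0$ in $\mathcal P$, and let $V^*(x)=\sup_{P\in\mathcal P}x^TPx$. Now $P\preceq C^2I$, and $V^*\ge1$ on the unit sphere. Moreover, $e^{\gamma h}e^{hA_i^T}Pe^{hA_i}\in\mathcal P$ for every $i$. If $\|x\|=1$ and $x^TPx\ge V^*(x)-\eta'$, expanding as in Lemma 1 gives
$$2x^TPA_ix\le-\gamma/2+\eta'/h+2C^2h,\qquad 0<h\le1.$$
This is negative for $h=\gamma/(16C^2)$ and $\eta'=\gamma h/8$. A net of the sphere then yields a common Lyapunov function that is a maximum of $(O(C^4/\gamma^2))^n$ quadratic forms.

## IV. Systems That Require Many Pieces

Both families of examples have the same structure. We analyze that structure first. Throughout this section,
$$\varepsilon=e^{-\tau/96}.$$

### A. Layered Systems and Gates

**Definition 3 (Layered System).** A *layered system* has state $x=(a,w,y)$ in an orthogonal sum of three nonzero Euclidean spaces. Its subsystems all have norm at most one, and are
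$$\pm G,\qquad \kappa(I+H),\qquad \kappa B\quad(B\in\mathcal B).$$
Here $\kappa>0$, the set $\mathcal B$ is finite, the vectors $Hx$ and $Bx$ always have zero $a$-component, and
$$G=\operatorname{diag}\big(-\gamma I,\ \tfrac{1-\gamma}2I,\ I\big).$$

Such a system is stabilizable as soon as it can be steered within the thin cone
$$\mathcal K=\{x:\ \|w\|\le\varepsilon^3\|a\|,\ \|y\|\le\varepsilon^6\|a\|\}.$$

**Lemma 2.** *Suppose that the flows of $H$ and of the matrices in $\mathcal B$ can steer every point of $\mathcal K$ to $\{w=0,\ y=0\}$ in time at most $\kappa/4$. Then the layered system is $(C,\gamma)$-stabilizable.*

*Proof.* The target is a subspace and $e^{t(I+H)}=e^te^{tH}$. The actual subsystems can therefore do the same steering in time at most $1/4$.

Start from a unit vector and apply $-G$ until the state enters $\mathcal K$, or forever if it never does. Before entry,
$$e^{\gamma t}\|(w,y)\|\le e^{-t/4},\qquad \|a\|\le\varepsilon^{-6}\|(w,y)\|=e^{\tau/16}\|(w,y)\|.$$
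Thus $e^{\gamma t}\|x\|\le\sqrt2\le\sqrt C$ for $t\ge\tau/4$. For $t\le\tau/4$, we have $e^{\gamma t}\|x\|\le e^{2\gamma t}\le\sqrt C$.

Next, steer to $\{w=0,\ y=0\}$. During this step, $e^{\gamma t}\|x\|$ grows by a factor of at most $e^{(1+\gamma)/4}<\sqrt2\le\sqrt C$. Finally, apply $G$ forever, which keeps $e^{\gamma t}\|x\|$ constant. ∎

For each $\theta\ne0$ in the $a$-space, the subspace $L_\theta$ of all points $(s\theta,w,y)$, $s\in\mathbb R$, is invariant under every subsystem.

**Definition 4 (Gate).** A layered system has a *gate at $(\theta,\varphi)$* if there are a linear functional $\lambda$ of $y$ and a Euclidean norm $[w]\ge\|w\|$ such that the quadratic form
$$Q=2s\lambda(y)+[w]^2$$
on $L_\theta$ satisfies
$$\dot Q\ge0\ \text{ along every }B\in\mathcal B,\qquad \dot Q=2\big([w-s\varphi]^2-\varepsilon^4s^2\big)\ \text{ along }H.\tag{4}$$

The next lemma is the central step. It converts the pieces of any CLF into linear approximations of the gate positions.

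**Lemma 3.** *Suppose that a layered system of dimension $n$ has a CLF with $m$ pieces. Then there are linear maps $\Lambda_1,\dots,\Lambda_m$ from the $a$-space to the $w$-space such that every gate $(\theta,\varphi)$ satisfies*
$$\min_j\|\Lambda_j\theta-\varphi\|\le8\sqrt{n\tau}\,\varepsilon^2.$$

*Proof.* Write $V=\min_j\nu_j^2$. By John's theorem [12], there is a Euclidean norm between $\nu_j$ and $\sqrt n\,\nu_j$. Let $\pi_j(a)$ minimize that Euclidean norm among all points with first component $a$. The map $\pi_j$ is linear, and
$$\nu_j(\pi_j(a))\le\sqrt n\,\nu_j(a,w,y)\qquad\text{for all }w,y.\tag{5}$$
Let $\Lambda_ja$ be the $w$-component of $\pi_j(a)$.

Fix a gate and put $\alpha=2\gamma/(1+\gamma)\in[\gamma,1/3]$. Define $F$ on $L_\theta$ by
$$F=s^{2-2\alpha}Q^\alpha\quad\text{if }s>0\text{ and }Q>0,$$
and by $F=0$ otherwise. This function is continuous, positively homogeneous of degree two, and not identically zero. Hence $F/V$ attains a positive maximum at some $x_*=(\theta,w_*,y_*)$. Put $Q_*=Q(x_*)>0$. After multiplying $V$ by a constant, we may assume that
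$$F\le V\ \text{ on }L_\theta,\qquad F(x_*)=V(x_*).\tag{6}$$

By (3) and (6), some subsystem strictly decreases $F$ at $x_*$. Along $G$, we have $\dot s=-\gamma s$ and $\dot Q=(1-\gamma)Q$, so the choice of $\alpha$ gives $\dot F=0$. The same holds for $-G$, and no matrix in $\mathcal B$ decreases $F$. The decreasing subsystem must therefore be $\kappa(I+H)$. By (4),
$$2+2\alpha\,\frac{[w_*-\varphi]^2-\varepsilon^4}{Q_*}<0.$$
It follows that
$$[w_*-\varphi]<\varepsilon^2,\qquad Q_*<\alpha\varepsilon^4.\tag{7}$$

Choose $j$ with $V(x_*)=\nu_j(x_*)^2$. Let $d=(0,d_w,d_y)$ satisfy $\nu_j(d)=\alpha\nu_j(x_*)$. The triangle inequality gives $V(x_*\pm d)\le(1+\alpha)^2V(x_*)$. By (6),
$$Q(x_*\pm d)\le(1+\alpha)^{2/\alpha}Q_*\le e^2Q_*.$$
The average of the two left sides is $Q_*+[d_w]^2$. Thus $[d_w]\le e\sqrt\alpha\,\varepsilon^2$ by (7). By homogeneity, every $d$ with zero first component satisfies
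$$[d_w]\le e\,\alpha^{-1/2}\varepsilon^2\,\frac{\nu_j(d)}{\nu_j(x_*)}.$$

Apply this to $d=x_*-\pi_j(\theta)$. By (5), the last ratio is at most $2\sqrt n$. Together with (7), this gives
$$\|\Lambda_j\theta-\varphi\|\le\big(1+2e\sqrt{n/\alpha}\big)\varepsilon^2.$$
The claim follows from $1/\alpha\le\tau/\log2$. ∎

It remains to know that a curved map has no short list of affine approximations.

**Lemma 4.** *Let $L_1,\dots,L_m:\mathbb R^q\to\mathbb R^q$ be affine. If $\min_j\|\xi^{\circ2}-L_j(\xi)\|\le\delta$ for every $\xi\in[0,1]^q$, then $m\ge(8\sqrt q\,\delta)^{-q/4}$.*

*Proof.* We may assume that $8\sqrt q\,\delta\le1$. Fix one of the maps $L$, and let $r=\lceil q/2\rceil$. Inductively choose unit vectors $u_k$ and indices $i_k$, for $1\le k\le r$, as follows. Require that
$$f_k(\xi)=u_k^T(\xi^{\circ2}-L(\xi))$$
not depend on $\xi_{i_1},\dots,\xi_{i_{k-1}}$. This imposes $2(k-1)<q$ homogeneous linear conditions on $u_k$, so it is possible. Let $i_k$ index a coordinate of $u_k$ of largest modulus.

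As a function of $\xi_{i_k}$, the polynomial $f_k$ is quadratic, with leading coefficient of modulus at least $q^{-1/2}$. With the other variables fixed, the set $\{|f_k|\le\delta\}$ therefore has length at most $(8\sqrt q\,\delta)^{1/2}$.

Integrating in the order $\xi_{i_1},\dots,\xi_{i_r}$ shows that $\{\xi\in[0,1]^q:\|\xi^{\circ2}-L(\xi)\|\le\delta\}$ has volume at most $(8\sqrt q\,\delta)^{r/2}$. The $m$ sets of this form cover the cube. ∎

### B. Examples of Prescribed Dimension

**Theorem 2.** *There is an absolute constant $K_1$ with the following property. If $n\ge7$ and $\tau\ge K_1\log n$, then some $(C,\gamma)$-stabilizable system on $\mathbb R^n$, with at most $n^2$ subsystems, has no CLF with fewer than $\exp(n\tau/8448)$ pieces.*

*Proof.* In this proof, $u\lesssim v$ means $u\le n^{O(1)}v$. By taking $K_1$ large, we make $\varepsilon$ smaller than any required fixed power of $1/n$.

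*Construction.* Let $q=\lfloor(n-2)/5\rfloor\ge n/11$ and $k=n-4q-2\ge q$. Take $a=(a_0,\dots,a_q)$ and $w\in\mathbb R^k$. Let $y$ be a polynomial in the span of the $3q+1$ monomials
$$1,\quad X_i,\quad X_i^2,\quad X_i^3\qquad(1\le i\le q),$$
which we declare orthonormal. Put $X_0=1$.

The set $\mathcal B$ consists of the following linear vector fields. Unlisted components are zero, and $0\le j\le q$.

- **(T)** $(\dot w_i,\dot y)=\pm(a_j,\,-w_iX_j)$, for $1\le i\le k$.
- **(S)** $\dot y=\pm(a_0X_i-a_i)X_i^r$, for $1\le i\le q$ and $r=0,1,2$.
- **(D)** $\dot y=a_0\pm a_j\mu$, for each basis monomial $\mu$.

Define $H$ by
$$\dot w=w,\qquad \dot y=-2\varepsilon\sum_{i=1}^qw_iX_i^2+\varepsilon^2\sum_{i=1}^qa_iX_i^3-\varepsilon^4a_0.$$
With $\kappa=1/3$, all subsystems have norm at most one. Their number is at most
$$2k(q+1)+6q+2(q+1)(3q+1)+3\le n^2.$$

*Gates.* For $\xi\in\mathbb R^q$, put $\xi_0=1$ and
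$$\theta=(1,\xi),\qquad \varphi=\varepsilon(\xi^{\circ2},0),\qquad Q=2s\,y(\xi)+\|w\|^2.$$
On $L_\theta$, the fields (T) and (S) conserve $Q$. Along $H$,
$$\dot Q=2\|w\|^2-4\varepsilon s\sum_{i=1}^qw_i\xi_i^2+2\varepsilon^2s^2\sum_{i=1}^q\xi_i^4-2\varepsilon^4s^2,$$
which is the identity in (4). Along (D), we have $\dot Q=2s^2(1\pm\xi_j\mu(\xi))$. This is nonnegative when $\xi\in[0,1]^q$, so every such $\xi$ gives a gate.

*Number of pieces.* By Lemma 3, a CLF with $m$ pieces yields the hypothesis of Lemma 4 with $\delta=8\sqrt{n\tau}\,\varepsilon$. For large $K_1$, we have $8\sqrt q\,\delta\le\sqrt\varepsilon$. Hence
$$m\ge\varepsilon^{-q/8}\ge\exp(n\tau/8448).$$

*Stabilizability.* By Lemma 2, it suffices to steer each nonzero point of $\mathcal K$ to $\{w=0,\ y=0\}$ in time $\lesssim\varepsilon$. We may multiply the initial state by any nonzero scalar.

Suppose first that $\max_j|a_j|>2|a_0|$. Normalize a coordinate $a_j$ of largest modulus to $1$. The fields (T) with this $j$ bring $w$ to zero in time $\lesssim\varepsilon^3$, leaving $\|y\|\lesssim\varepsilon^3$. The fields (D) then provide the constant velocities $a_0\pm\mu$. Since $|a_0|<1/2$, their convex hull contains the $\ell_1$-ball of radius $1/2$ about zero. They remove $y$ in time $\lesssim\varepsilon^3$.

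Otherwise, normalize $a=(1,\xi)$, where $|\xi_i|\le2$. Initially $|Q|\lesssim\varepsilon^6$. We first bring $Q$ to zero.

- If $Q<0$, use the field $\dot y=2a_0$ from (D), for which $\dot Q=4$.
- If $Q>0$, use (T) to move $w$ to $\varphi$ in time $\lesssim\varepsilon$, and then apply $H$. Now $w(t)=e^t\varphi$ and $\|\varphi\|\le4\sqrt q\,\varepsilon$. For $t\le\varepsilon/(16\sqrt q)$, we have $\|w-\varphi\|\le\varepsilon^2/2$, and so $\dot Q\le-\varepsilon^4$. Thus $Q$ reaches zero within this interval, after time $\lesssim\varepsilon^2$.

Next, use (T) to bring $w$ to zero. Since $Q$ remains zero, we now have $y(\xi)=0$. The elapsed time is $\lesssim\varepsilon$, so $\|y\|\lesssim\varepsilon$. As $y$ is a sum of univariate cubics, we can write
$$y=\sum_{i=1}^q(X_i-\xi_i)g_i(X_i),$$
where each $g_i$ has degree at most two and coefficients $\lesssim\varepsilon$. The fields (S) remove $y$ in time $\lesssim\varepsilon$. ∎

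### C. Examples with a Prescribed Number of Subsystems

The preceding example has separate subsystems for individual coordinates. We now reach the coordinates through a tree, so that a few subsystems suffice.

Fix integers $p\ge33$ and $b\ge2$. Put
$$D=p^2,\qquad \ell=2\lceil\log_bD\rceil+4.$$
In this subsection, $u\lesssim v$ means $u\le p^{O(\ell)}v$.

Fill a rooted $b$-ary tree with the vertices $1,\dots,D$ in breadth-first order. Color its edges with $1,\dots,b+1$ so that adjacent edges have different colors. Let $J_k$ be the sum of $E_{ij}-E_{ji}$ over the edges $\{i<j\}$ of color $k$, and let $J_0=E_{1D}-E_{D1}$. Each $J_k$ is skew-symmetric and satisfies $J_k^3=-J_k$.

Take $a\in\mathbb R^p$ and $w\in\mathbb R^{D\times p}$, with the Frobenius norm on $w$. Let $y$ be a cubic form in $X\in\mathbb R^p$, with orthonormal monomials. The total dimension satisfies $n\le2p^3$. Define
$$\langle w,w'\rangle_X=\|X\|^2\operatorname{tr}(w^Tw')+(wX)^T(w'X).$$
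For a linear map $U:\mathbb R^p\to\mathbb R^{D\times p}$, put
$$N_U(a,w,y)=\big(0,\ Ua,\ -\langle w,UX\rangle_X\big).$$
Let $U_0a$ be the matrix with columns $a\otimes e_1,\dots,a\otimes e_p$.

The set $\mathcal B$ consists of the two *translations* $\pm N_{U_0}$ and the *rotations* $\dot w=\pm J_kw$, for $0\le k\le b+1$. Define $H$ by
$$\dot w=w,\qquad \dot y(X)=-4\varepsilon(X\otimes X)^TwX+(2\varepsilon^2-\varepsilon^4)\|X\|^2a^TX.$$
All these matrices have norm $p^{O(1)}$. We can therefore choose $\kappa\le1$ in Definition 3 with $1/\kappa\le p^{O(1)}$. The resulting layered system has $2b+9$ subsystems.

**Lemma 5.** *For every $U$, there is a matrix $\Gamma_U=I+N_U+Z_U$, where $Z_U$ has only an $a$-to-$y$ block, with the following property. Both $\Gamma_U$ and $\Gamma_U^{-1}$ are finite products of flows from $\mathcal B$, with total rotation time at most $\kappa/48$ and total translation time $\lesssim\|U\|$. Moreover, $\Gamma_U\Gamma_{U'}\Gamma_U^{-1}\Gamma_{U'}^{-1}$ fixes $a$ and $w$, and adds to $y$ the form*
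$$\langle Ua,U'X\rangle_X-\langle U'a,UX\rangle_X.\tag{8}$$

*Proof.* The root has at least two edges, and vertex $D$ is a leaf. Some color $k$ therefore occurs at the root but not at $D$, and then $J_0^2J_k^2=E_{11}$. Following the tree paths from the root to $i$ and to $j$ expresses $E_{ij}$, up to sign, as a product of at most $\ell$ of the matrices $J_k$.

Let $\omega=\kappa/(96\,\ell\,2^\ell D^2)$. Since $2^\ell\le64D^2$, we have $1/\omega\le p^{O(1)}$. In each product, substitute the exact identity
$$J_k=\frac{e^{\omega J_k}-e^{-\omega J_k}}{2\sin\omega}.$$

The vectors $e_i\otimes e_l$ form a basis of $\mathbb R^D$. Hence $U$ is obtained by multiplying $U_0$ on the left by a $D\times D$ matrix whose entries have modulus at most $\|U\|$. Expanding this matrix in the $E_{ij}$ gives
$$U=\sum_rt_r\Omega_rU_0,\qquad \sum_r|t_r|\lesssim\|U\|.$$
There are at most $2^\ell D^2$ terms, and each $\Omega_r$ is a product of at most $\ell$ matrices $e^{\pm\omega J_k}$.

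Let $\Omega_r$ act on the state by multiplying $w$ on the left. This action preserves $\langle\cdot,\cdot\rangle_X$, so $\Omega_rN_{U_0}\Omega_r^{-1}=N_{\Omega_rU_0}$. Set
$$\Gamma_U=\prod_r\Omega_r\,e^{t_rN_{U_0}}\,\Omega_r^{-1}.$$
The rotation time is at most $2\ell\omega\,2^\ell D^2=\kappa/48$, and the translation time is $\sum_r|t_r|$. Since $\mathcal B=-\mathcal B$, the inverse takes the same time.

Finally,
$$N_UN_{U'}(a,w,y)=\big(0,0,-\langle U'a,UX\rangle_X\big),$$
and all triple products of such matrices vanish. This gives the stated form of $\Gamma_U$. The group commutator of these block unitriangular matrices is $I+N_UN_{U'}-N_{U'}N_U$, which proves (8). ∎

**Theorem 3.** *There is an absolute constant $K_2\ge1$ with the following property. If $\tau\ge K_2\,\ell\log p$, the system just defined is $(C,\gamma)$-stabilizable and has no CLF with fewer than $\exp((p-1)\tau/1536)$ pieces.*

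*Proof.* By taking $K_2$ large, we make $\varepsilon$ smaller than any required fixed power of $p^{-\ell}$.

*Gates.* For a unit vector $\theta$, put
$$\lambda(y)=y(\theta),\qquad [w]^2=\langle w,w\rangle_\theta,\qquad \varphi=\varepsilon(\theta\otimes\theta)\theta^T.$$
Rotations conserve $Q$. Translations conserve it as well, since along $N_U$,
$$\dot Q=-2s\langle w,U\theta\rangle_\theta+2\langle w,sU\theta\rangle_\theta=0.$$
We have $[\varphi]^2=2\varepsilon^2$ and $\langle w,\varphi\rangle_\theta=2\varepsilon(\theta\otimes\theta)^Tw\theta$. Along $H$, therefore,
$$\dot Q=2[w]^2-4s\langle w,\varphi\rangle_\theta+2s^2([\varphi]^2-\varepsilon^4).$$
This is (4), so every unit vector gives a gate.

*Stabilizability.* Start in $\mathcal K$, with $a=\theta$ a unit vector. Then $|Q|\lesssim\varepsilon^6$. We can move $w$ to any $w'$ without changing $Q$, by applying $\Gamma_U$ with $UX=(\theta^TX)(w'-w)$.

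If $Q\le0$, move $w$ to zero and apply $H$, for which $\dot Q\ge\varepsilon^4$. If $Q>0$, move $w$ to $\varphi$ and apply $H$. In the latter case $[w-\varphi]\le\varepsilon^2/2$, and hence $\dot Q\le-\varepsilon^4$, for a time $\varepsilon/6$. In both cases, $Q$ reaches zero after time $\lesssim\varepsilon^2$. Then move $w$ to zero.

Now $y(\theta)=0$. Rotations change neither $y$ nor $\|x\|$, and the other flows have run for time $\lesssim\varepsilon$. Thus $\|y\|\lesssim\varepsilon$.

In orthonormal coordinates whose first axis is $\theta$, every monomial of $y$ contains a coordinate that vanishes at $\theta$. Factoring out such a coordinate from each monomial gives
$$-y(X)=X^TS'(X)X,$$
where $S':\mathbb R^p\to\mathbb R^{p\times p}$ is linear, $S'(\theta)=0$, and $\|S'\|\lesssim\varepsilon$. Put
$$S(X)=S'(X)-\frac{\operatorname{tr}S'(X)}{p+1}I.$$
Then $\|X\|^2\operatorname{tr}S(X)+X^TS(X)X=-y(X)$.

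Choose $Y\in\mathbb R^{D\times p}$ with $Y^TY=I$, and set
$$UX=\varepsilon^{1/2}(\theta^TX)Y,\qquad U'X=\varepsilon^{-1/2}YS(X).$$
Both maps have norm $\lesssim\sqrt\varepsilon$, and $U'\theta=0$. The form (8) equals $-y$, so the commutator in Lemma 5 removes $y$.

We have used six matrices of the form $\Gamma_U^{\pm1}$. The total rotation time is at most $\kappa/8$. The remaining time is $\lesssim\sqrt\varepsilon$, which is at most $\kappa/8$ for large $K_2$. Lemma 2 applies.

*Number of pieces.* Suppose that there is a CLF with $m$ pieces. Put $q=p-1$ and $\delta_0=8\sqrt{n\tau}\,\varepsilon$. For $\xi\in[0,1]^q$, let
$$\rho=1+\|\xi\|^2\in[1,p],\qquad \theta=(1,\xi)/\sqrt\rho.$$
A fixed set of $q$ entries of $(\theta\otimes\theta)\theta^T$ forms the vector $\rho^{-3/2}\xi^{\circ2}$. Let $L_j(\xi)$ consist of the corresponding entries of $\varepsilon^{-1}\Lambda_j(1,\xi)$. These maps are affine, and Lemma 3 gives
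$$\min_j\|\rho L_j(\xi)-\xi^{\circ2}\|\le p^{3/2}\delta_0.$$

Round $\rho$ down to $\rho'\in\{1,1+\varepsilon,1+2\varepsilon,\dots\}$. There are at most $p/\varepsilon\le\varepsilon^{-2}$ possible values of $\rho'$. Since
$$\rho'L_j-\xi^{\circ2}=\frac{\rho'}\rho(\rho L_j-\xi^{\circ2})-\Big(1-\frac{\rho'}\rho\Big)\xi^{\circ2},$$
the affine maps $\rho'L_j$ satisfy the hypothesis of Lemma 4 with $\delta=2p^{3/2}\delta_0$. For large $K_2$, we have $8\sqrt q\,\delta\le\sqrt\varepsilon$, and hence $m\varepsilon^{-2}\ge\varepsilon^{-q/8}$. As $q\ge32$, it follows that
$$m\ge\varepsilon^{-q/16}=\exp(q\tau/1536).\qquad∎$$

## V. Worst-Case Number of Pieces

The upper and lower bounds can now be combined.

**Theorem 4.** *There are absolute constants $c,K>0$ such that the following statements hold for all $C\ge2$ and $0<\gamma\le1/6$, with $\tau=\gamma^{-1}\log C$.*

*i) Let $n\ge7$ and $\tau\ge K\log n$. Every $(C,\gamma)$-stabilizable system on $\mathbb R^n$ has a pm-PQCLF with at most $e^{Kn\tau}$ pieces. Some such system, with at most $n^2$ subsystems, has no CLF in the sense of Definition 2 with fewer than $e^{cn\tau}$ pieces.*

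*ii) Let $\tau\ge K$ and $13\le M\le e^\tau$. Every $(C,\gamma)$-stabilizable system with $M$ subsystems, in any dimension, has a pm-PQCLF with at most $\exp\exp(K\sqrt{\tau\log M})$ pieces. Some such system has no CLF in the sense of Definition 2 with fewer than $\exp\exp(c\sqrt{\tau\log M})$ pieces.*

*Proof.* Theorem 1 gives both upper bounds, and Theorem 2 gives the lower bound in i).

For ii), take $c=\min\{1/8448,\ 1/(22K_2)\}$ and
$$b=\lfloor(M-9)/2\rfloor,\qquad p=\big\lfloor\exp\big(c\sqrt{\tau\log M}\big)\big\rfloor.$$
Then $b\ge\max\{2,M^{1/4}\}$, so $\ell\le6+16\log p/\log M$. Since $\log M\le\tau$,
$$\ell\log p\le6c\tau+16c^2\tau\le\tau/K_2.$$
For large $K$, we also have $p\ge33$ and
$$(p-1)\tau/1536\ge p+1\ge\exp\big(c\sqrt{\tau\log M}\big).$$
Theorem 3 gives the required system with $2b+9\le M$ subsystems. Repeating a subsystem, if necessary, makes the number exactly $M$. ∎

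**Remark 2.** Three special cases show the separate roles of the parameters.

- For $n=7$ and $C=2$, the worst case is $\exp(\Theta(1/\gamma))$ as $\gamma\to0$. The examples have at most 29 subsystems.
- For $n=7$ and $\gamma=1/6$, it is $C^{\Theta(1)}$ as $C\to\infty$. Thus no bound can depend only on the dimension, the number of subsystems and the normalized decay rate.
- For $M=13$ and $C=2$, it is $\exp\exp(\Theta(\gamma^{-1/2}))$ as $\gamma\to0$. The dimension of these examples grows, as Theorem 1 requires.

## VI. Conclusion

Within the parameter ranges of Theorem 4, we have determined the worst-case size of a pointwise minimum CLF up to absolute constants in the exponents. Pieces given by arbitrary norms obey the same bounds as quadratic ones. Any algorithm that lists the pieces of such a CLF therefore has at least this output size in the worst case, although the systems of Theorem 2 are stabilized by explicit signals with $O(n)$ switches. Our examples do not cover dimensions below seven or fewer than thirteen subsystems, and the sharp growth in those cases is not settled here.

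## References

[1] Y. Lu and W. Zhang, "On switching stabilizability for continuous-time switched linear systems," arXiv:1506.04194, 2015.

[2] W. Zhang, A. Abate, J. Hu, and M. P. Vitus, "Exponential stabilization of discrete-time switched linear systems," *Automatica*, vol. 45, 2009.

[3] F. Blanchini and C. Savorgnan, "Stabilizability of switched linear systems does not imply the existence of convex Lyapunov functions," *Automatica*, vol. 44, 2008.

[4] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[5] P. Mason, U. Boscain, and Y. Chitour, "Common polynomial Lyapunov functions for linear switched systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[6] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

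[7] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms," in *Proc. CDC-ECC*, 2011, arXiv:1109.5241.

[8] G. O. Berger, "On the differentiability of the value function of switched linear systems under arbitrary and controlled switching," arXiv:2511.20037, 2025.

[9] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems Control Lett.*, vol. 13, 1989.

[10] R. W. Brockett, "Control theory and singular Riemannian geometry," in *New Directions in Applied Mathematics*. Springer, 1982.

[11] D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders, "Efficient quantum algorithms for simulating sparse Hamiltonians," *Comm. Math. Phys.*, vol. 270, 2007.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*. Interscience, 1948.
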